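\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\dv}{\boldsymbol{\delta v}}

\begin{document}

\title{Averaging and Autarky: An Elementary Stability Proof for
Self-Sufficient Local Energy Markets under Perfect Forecasts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prosumers who share a distribution grid can trade in one local energy
market or split into several. Vaishampayan and Kamgarpour showed that the
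single largest market is an optimal stable partition when forecasts are
perfect and every market has one boundary node, through which it exchanges
no power. Their model is a radial grid with linearized power flow and
convex flexibility sets and costs, and their proof decomposes the
Lagrangian of the dispatch problem node by node. In this work, we give a
shorter proof under the same hypotheses. We observe that the power flows of
self-sufficient markets can be extended by zero and averaged. It follows
that any cost allocation minimizing the sum of squared overcharges
overcharges no market. The proof uses only convexity, compactness and one
derivative. It needs no duality theorem or constraint qualification, and it
assigns all costs directly to prosumers.
\end{abstract}

\begin{IEEEkeywords}
Cooperative game theory, Core, Balanced games, Local energy markets,
Distribution grid partitioning
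\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivation and related work}

\IEEEPARstart{A}{} Local Energy Market (LEM) lets neighboring prosumers
cover each other's demand. Two parties care about how a grid is divided
into such markets. The Distribution System Operator (DSO) wants a low total
cost, while a group of prosumers will leave its market if it can do better
alone. Vaishampayan and Kamgarpour \cite{vk} combine these interests in the
\emph{optimal stable partition}, the cheapest partition that no group wants
to leave. Their main theorem \cite[Theorem VI.1]{vk} identifies it as the
partition with a single LEM, provided that forecasts are perfect and that
each LEM has one boundary node and zero exchange with the grid.

The substance of this theorem is that a \emph{core} is nonempty: the total
cost can be shared without charging any LEM more than its stand-alone cost.
The literature offers two main routes to such statements, which we review
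in turn.

\textbf{1. Allocations from prices.} Here one solves the dispatch problem
of the largest coalition and builds an allocation from its dual variables,
as Owen did for linear production games \cite{owen}. The proof in
\cite{vk}, the only earlier proof of the theorem that we know, is of this
kind. It introduces five families of multipliers and splits the Lagrangian
into nodal terms. It then uses the Karush--Kuhn--Tucker (KKT) conditions to
recognize the charge to each LEM as the value of a relaxed dispatch
problem. The resulting allocation is explicit. However, every network
constraint must be tracked through the calculation, and the multipliers
must exist.\footnote{The hypotheses of the theorem do not guarantee this;
see Example \ref{ex:kkt}.}

\textbf{2. Allocations from balancedness.} Here one shows that no
fractional partition is cheaper than the largest coalition, and then
applies the Bondareva--Shapley theorem \cite{bondareva,shapley}. Shapley
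and Shubik \cite{ss} verified this condition for market games by averaging
the optimal plans of the coalitions. Balancedness has since been proved for
prosumers with storage \cite{han}, for communities under net metering
\cite{alahmed}, and for the settlement of real-time deviations
\cite{gonzalez}. In these games the players are not coupled by power flow
equations, so the question of whether an averaged plan respects the voltage
and line limits of a shared network does not arise.

We follow the second route, and the idea of averaging is that of \cite{ss}.
In place of the Bondareva--Shapley theorem we use a short least squares
argument. This device is also known: least squares residuals give
elementary proofs of theorems of the alternative \cite{dax,chp}, and
related processes that converge to the core appear in \cite{wu,lehrer}.
Table \ref{tab:lit} compares the approaches.

\begin{table}[h!]
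\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & \cite{ss,han,alahmed,gonzalez} & \cite{vk} & \textbf{This work}\\
\hline
Power flow & no & yes & yes\\
\hline
Main tool & Bondareva-- & KKT & least\\
 & Shapley & conditions & squares\\
\hline
\end{tabular}
\caption{Proofs that the core is nonempty}
\label{tab:lit}
\end{table}

\subsection{Contributions}
We give a self-contained proof of \cite[Theorem VI.1]{vk} under its
original hypotheses (Theorem \ref{thm:main}). The step specific to the grid
is Proposition \ref{prop:avg}: averaging respects the network limits,
because the LEMs that use a line all contain the prosumers below it, and so
have total weight at most one. No result of \cite{vk} is used. The proof
also covers instances without KKT multipliers, and its allocation charges
prosumers only.

\subsection{Organization}
Section \ref{sec:prelim} recalls the grid model, Section \ref{sec:costs}
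the costs, and Section \ref{sec:objectives} the objectives of the two
parties. Section \ref{sec:main} states and discusses the results, and
Section \ref{sec:concl} concludes. The proofs are in Appendix
\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}
The model in Sections \ref{sec:prelim}--\ref{sec:objectives} is that of
\cite{vk}, specialized to perfect forecasts.

\subsection{Distribution grid partitions}
The grid is a finite tree $\cG=(\cN,\cE)$, rooted at its point of common
coupling $0$. Node $n$ has the set of children $D_n$. If $n\neq0$, it is
joined to its parent $A_n$ by the line $e_n$. The prosumers are the nodes
without children, and form the set $\cM$.

An LEM is a connected subgraph $F=(\cN_F,\cE_F)$ with at least one line,
and its prosumers are $\cM_F=\cN_F\cap\cM$. A lone prosumer $m$ is
represented by the LEM whose only line is $e_m$. A node of $F$ is a
\emph{boundary node} if it meets a line outside $F$ or is the root, where
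the transmission grid is attached.\footnote{These conventions for lone
prosumers and for the root are the ones used in
\cite[Proposition VI.1 and Appendices A.1--A.2]{vk}.} The other nodes of
$F$ are \emph{internal}, and form the set $\cN_F^{int}$.

\begin{definition}
(Grid partition) A partition $P$ is a family of LEMs that share no line and
together contain every prosumer.
\end{definition}

An LEM contains the prosumer $m$ exactly when it contains the line $e_m$.
Hence each prosumer belongs to exactly one LEM of a partition. We write
$P_{GC}=\{\cG\}$ for the partition whose only LEM is the whole grid.

\subsection{Power flow model}
Fix a horizon of $T$ steps. A \emph{state} $\Psi$ assigns to each node a
pair $\Psi_n=(\bS_n,\dv_n)\in\mathbb{C}^T\times\mathbb{R}^T$. Here $\bS_n$
is the power sent upstream from $n$, and $\dv_n$ is the deviation of the
squared voltage from its reference. Prosumer $m$ has an inelastic
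prosumption $\bU_m$, and dispatches the flexibility $\bu_m=\bS_m-\bU_m$ at
a convex cost $c_m(\bu_m)$. With line impedances $z_n$, the Linear DistFlow
model \cite{baran} reads
\begin{subequations}
\label{eq:pf}
\begin{align}
\dv_n&=\dv_{A_n}+2\,\mathrm{Re}(z_n^*\bS_n) &&\forall n\neq0,
\label{eq:volt}\\
\bS_n&=\textstyle\sum_{k\in D_n}\bS_k &&\forall n\notin\cM,
\label{eq:bal}\\
\dv_0&=0, \label{eq:ref}\\
\Psi_n&\in K_n &&\forall n\neq0. \label{eq:lim}
\end{align}
\end{subequations}
The set $K_n$ collects the limits $|S_n^t|\le\overline{S}_n$ and
$|\delta v_n^t|\le\overline{\delta v}_n$ for all $t$. For a prosumer $m$,
it also requires $\bu_m$ to lie in the convex flexibility set
$\{g_m\le0\}$. We use only the following property:
\begin{equation}
K_n\text{ is convex, and }0\in K_n\text{ if }n\notin\cM .
\label{eq:K}
\end{equation}

\section{Coalition and partition costs}
\label{sec:costs}

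\subsection{Coalition costs}
The theorem rests on \cite[Assumptions IV.1--IV.2]{vk}, which we restate.

\begin{assumption}
\label{as:one}
(Single boundary node) Only LEMs with exactly one boundary node may form,
whether in a partition or by deviation. We denote the set of these LEMs by
$\cF$.
\end{assumption}

\begin{assumption}
\label{as:zero}
(Strict self-consumption) Every $F\in\cF$ operates with zero power exchange
at its boundary node.
\end{assumption}

The set $\cF$ contains $\cG$ and all lone prosumers. The node $r_F$ of $F$
nearest to the root is always a boundary node, so for $F\in\cF$ it is the
only one. Therefore
\begin{equation}
n\in\cN_F^{int}\ \Longrightarrow\
A_n\in\cN_F\ \text{ and }\ D_n\subseteq\cN_F^{int}.
\label{eq:down}
\end{equation}
In particular, $F$ contains every prosumer below any of its internal nodes.

Each $F\in\cF$ is itself a radial grid with root $r_F$. Let $\cX_F$ be the
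set of states of this smaller grid that satisfy its version of Eq
\eqref{eq:pf} and have zero exchange, $\bS_{r_F}=0$. The stand-alone cost
of $F$ is
\begin{equation}
\phi_0(F)=\min_{\Psi\in\cX_F}\ \sum_{m\in\cM_F}c_m(\bS_m-\bU_m).
\label{eq:phi}
\end{equation}
This is \cite[Eq (9)]{vk} when the forecast $\boldsymbol{\hat U}$ equals
$\bU$. The set $\cX_F$ is nonempty by Assumption \ref{as:zero}. As in
\cite{vk}, where dispatches are defined as minimizers, the minimum is taken
to be attained.

\subsection{Partition costs}
Besides flexibility costs, the general model of \cite{vk} has penalties for
imbalances and violated limits, and payments and taxes on exchanged power.
The penalties vanish under perfect forecasts, since the planned state is
the realized one. The payments and taxes vanish under Assumption
\ref{as:zero}. By Eq \eqref{eq:bal}, the exchange of $F\in\cF$ is the sum
of the injections of its prosumers. The cost of a partition is thus
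\begin{equation}
\begin{aligned}
\Phi(P)=\min_{\Psi}\ &\sum_{m\in\cM}c_m(\bS_m-\bU_m)\\
\text{s.t. }&\eqref{eq:pf},\quad
\sum_{m\in\cM_F}\bS_m=0\quad\forall F\in P.
\end{aligned}
\label{eq:Phi}
\end{equation}
The cost $\phi(F;P)$ of an LEM $F\in P$ is the part of this sum incurred by
its own prosumers. For $P=P_{GC}$, Problem \eqref{eq:Phi} is Problem
\eqref{eq:phi} with $F=\cG$, so
\begin{equation}
\phi(\cG;P_{GC})=\Phi(P_{GC})=\phi_0(\cG).
\label{eq:gc}
\end{equation}

\section{Partitioning objectives}
\label{sec:objectives}

\subsection{DSO's perspective}
The DSO prefers an \emph{optimal} partition, which minimizes $\Phi(P)$ over
all partitions into LEMs from $\cF$.

\subsection{Prosumers' perspective}
Under Assumptions \ref{as:one}--\ref{as:zero}, the cost of a deviating LEM
$F$ is defined to be $\phi_0(F)$ \cite[Section V-B, Case 1]{vk}. Costs are
allocated to lines, and an LEM is charged for the lines that it contains.

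\begin{definition}
\label{def:core}
(Core and stable partition) The core of $F'\in P$ consists of the vectors
$y\in\mathbb{R}^{\cE_{F'}}$ such that
\[
\sum_{e\in\cE_{F'}}y_e=\phi(F';P),\qquad
\sum_{e\in\cE_F}y_e\le\phi_0(F)
\]
for every $F\in\cF$ contained in $F'$. A partition is stable if each of its
LEMs has a nonempty core.
\end{definition}

\section{Optimal stable partitioning}
\label{sec:main}
An \emph{optimal stable partition} is a minimizer of $\Phi$ among the
stable partitions. Several partitions may tie.

\subsection{Main result}
We first compare the largest LEM with fractional partitions, in which each
prosumer divides its membership among several LEMs.

\begin{proposition}
\label{prop:avg}
(Averaging self-sufficient LEMs) Assume perfect forecasts and Assumptions
\ref{as:one}--\ref{as:zero}. Let $w_F\ge0$, $F\in\cF$, be weights such that
$\sum_{F:\,m\in\cM_F}w_F$ has the same value $\tau$ for all $m\in\cM$. Then
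\[
\tau\,\phi_0(\cG)\le\sum_{F\in\cF}w_F\,\phi_0(F).
\]
\end{proposition}

Appendix \ref{app:avg} proves this by adding up the weighted optimal states
of the LEMs. The proposition leads to the theorem of \cite{vk}, with a
slightly stronger conclusion.

\begin{theorem}
\label{thm:main}
(Largest LEM under perfect forecasts) Assume perfect forecasts and
Assumptions \ref{as:one}--\ref{as:zero}. Then $P_{GC}$ is optimal and
stable, and hence is an optimal stable partition. Moreover, the core of
$\cG$ contains an allocation supported on the prosumers' own lines $e_m$,
$m\in\cM$.
\end{theorem}

The proof is in Appendix \ref{app:main}. We share the cost so that the sum
of the squared overcharges of the LEMs is as small as possible. These
overcharges then qualify as weights in Proposition \ref{prop:avg}, which
forces them to be zero.

\subsection{Discussion}
When KKT multipliers exist, the method of \cite{vk} has a computational
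advantage. It obtains an allocation from one dispatch problem, whereas ours
involves all the values $\phi_0(F)$. The following degenerate instance
shows, however, that multipliers can fail to exist under the hypotheses of
the theorem.

\begin{example}
\label{ex:kkt}
Attach two prosumers to the root, with $T=1$, $\bU=0$, and positive line
and voltage limits. Let
\[
g_1(u)=g_2(u)=|u-\mathrm{i}|^2-1,\quad c_1(u)=-c_2(u)=\mathrm{Re}\,u .
\]
Every nonzero point of the flexibility set has a positive imaginary part.
So in each of the three LEMs, the zero dispatch is the only one with zero
exchange.

At this dispatch the network limits are slack, and the KKT conditions for
$\cG$ give both prosumers the same nodal price $\lambda$. The derivative of
$g_m$ with respect to $\mathrm{Re}\,u$ vanishes at $0$. Stationarity in
$\mathrm{Re}\,u_1$ and $\mathrm{Re}\,u_2$ then requires both
$\mathrm{Re}\,\lambda=1$ and $\mathrm{Re}\,\lambda=-1$, which is
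impossible.
\end{example}

Thus the price argument needs a constraint qualification. Our proof shows
that the theorem holds as stated in \cite{vk}, without one.

\section{Conclusion}
\label{sec:concl}
We gave an elementary proof that the largest LEM is an optimal stable
partition under perfect forecasts, single boundary nodes and strict
self-consumption. The grid enters through three facts: its equations are
linear and homogeneous, its limits are convex and allow idle lines, and an
LEM contains everything below its internal nodes. The argument does not
cover imperfect forecasts or externalities, where the experiments of
\cite{vk} show that smaller LEMs can be preferred.

\appendices
\section{Proofs}
\label{app:proofs}
\renewcommand{\thesubsection}{\thesection.\arabic{subsection}}
\renewcommand{\thesubsectiondis}{\thesection.\arabic{subsection}}

\subsection{Proof for Proposition \ref{prop:avg}}
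\label{app:avg}
Every $F\in\cF$ contains a prosumer, so if $\tau=0$ all weights vanish.
Otherwise, rescale so that $\tau=1$.

Let $\Psi^F$ be a minimizer in Eq \eqref{eq:phi}, extended by zero to the
whole grid. Since $\Psi^F_{r_F}=0$, it vanishes outside $\cN_F^{int}$, and
in particular at the root. It also satisfies Eq
\eqref{eq:volt}--\eqref{eq:bal} for $\cG$. Indeed, by Eq \eqref{eq:down},
the equations at an internal node are those of $F$, the power balance at
$r_F$ is the zero exchange condition, and in all remaining equations every
term is zero. By linearity,
\[
\Psi=\sum_{F\in\cF}w_F\Psi^F
\]
satisfies Eq \eqref{eq:volt}--\eqref{eq:ref} and $\bS_0=0$.

We check the limits \eqref{eq:lim} using Eq \eqref{eq:K}. For a prosumer
$m$, the LEMs containing $m$ have total weight one, so $\Psi_m$ is a convex
combination of points $\Psi^F_m\in K_m$. For any other node $n\neq0$, pick
a prosumer $m$ below $n$. Every LEM in which $n$ is internal contains $m$,
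so these LEMs have total weight at most one. Thus $\Psi_n$ is a convex
combination of points $\Psi_n^F\in K_n$ and $0\in K_n$.

Hence $\Psi\in\cX_{\cG}$, and convexity of the costs gives
\begin{align*}
\phi_0(\cG)
&\le\sum_{m\in\cM}\ \sum_{F:\,m\in\cM_F}w_F\,c_m(\bS^F_m-\bU_m)\\
&=\sum_{F\in\cF}w_F\,\phi_0(F). \tag*{$\square$}
\end{align*}

\subsection{Proof for Theorem \ref{thm:main}}
\label{app:main}
\emph{Optimality.} Adding the zero exchange constraints in Eq
\eqref{eq:Phi} gives $\sum_{m\in\cM}\bS_m=0$. So every state feasible for
$P$ is feasible for $P_{GC}$, and $\Phi(P_{GC})\le\Phi(P)$.

\emph{Stability.} For $x\in\mathbb{R}^{\cM}$, write
$x(F)=\sum_{m\in\cM_F}x_m$, and let $a^+=\max(a,0)$. On the hyperplane
$x(\cG)=\phi_0(\cG)$, minimize the continuously differentiable function
\[
Q(x)=\sum_{F\in\cF}\Big(\big(x(F)-\phi_0(F)\big)^+\Big)^2 .
\]
A minimizer $x$ exists because the sublevel sets are compact: the terms of
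the lone prosumers bound each $x_m$ from above, and the fixed sum then
bounds each $x_m$ from below.

Let $w_F=(x(F)-\phi_0(F))^+$. Moving cost from one prosumer to another
cannot decrease $Q$, so the partial derivatives
\[
\frac{\partial Q}{\partial x_m}(x)=2\sum_{F:\,m\in\cM_F}w_F
\]
have a common value $2\tau$. Proposition \ref{prop:avg} now gives
\begin{align*}
Q(x)&=\sum_{F\in\cF}w_F\big(x(F)-\phi_0(F)\big)\\
&=\tau\,\phi_0(\cG)-\sum_{F\in\cF}w_F\,\phi_0(F)\ \le\ 0 .
\end{align*}
Therefore $x(F)\le\phi_0(F)$ for all $F\in\cF$. Put $y_{e_m}=x_m$ for
$m\in\cM$, and $y_e=0$ on all other lines. Then
$\sum_{e\in\cE_F}y_e=x(F)$ for every $F\in\cF$, so by Eq \eqref{eq:gc} the
vector $y$ lies in the core of $\cG$. \hfill$\square$

\medskip
\textbf{Remark:} The deviation cost in Definition \ref{def:core} is
motivated in \cite{vk} by the identity $\phi(F;P)=\phi_0(F)$ for $F\in P$.
The proof above needs only the case \eqref{eq:gc}, but the general case is
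also quick. A line in no LEM of $P$ has only whole LEMs below it, and so
carries no power. By Eq \eqref{eq:down}, all lines between $r_F$ and the
root are of this kind. Hence a state feasible for $P$ has $\Psi_{r_F}=0$
and restricts to a state in $\cX_F$, which costs at least $\phi_0(F)$. The
state $\sum_{F\in P}\Psi^F$ from Appendix \ref{app:avg} is feasible for $P$
and attains all these bounds at once.

\end{document}
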